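# Computing invariant distributions by the decreasing-step Euler scheme when the coefficients are discontinuous or singular

Claude

*Autonomous unpublished manuscript*

Lamberton and Pagès proved that, for a diffusion with continuous coefficients and under Lyapunov and step–weight conditions, the weighted empirical measures of the decreasing-step Euler scheme are almost surely tight and have only invariant distributions as weak limits. We keep their algorithm and these conditions, and remove the continuity assumption in the directions where the diffusion matrix is locally uniformly elliptic. If the white noise has a density and the step ratios $\gamma_{n+1}/\gamma_n$ are bounded, Borel measurability in those directions is enough. The density is necessary: for every white noise without one, the algorithm fails for some arbitrarily small Borel perturbation of the Ornstein–Uhlenbeck drift. For uniformly elliptic diffusions, bounded step ratios and a class of noises containing the Gaussian one, the drift may also include a compactly supported term in $L^{\max(d,2)}$, with no taming. This exponent is optimal when $d\ge2$.

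*Keywords:* Euler scheme; invariant distribution; Krylov estimate; measurable coefficients; singular drift; stochastic algorithm

## 1. Introduction

This paper concerns the simulation of the long-run regime of a diffusion
$$dY_t=b(Y_t)\,dt+\sigma(Y_t)\,dW_t \tag{1}$$
whose coefficients $b:\mathbb R^d\to\mathbb R^d$ and $\sigma:\mathbb R^d\to\mathbb R^{d\times q}$ are Borel but need not be continuous. Here $W$ is a $q$-dimensional Brownian motion. Such equations describe dry friction, threshold models, bang-bang controls and layered media.

Lamberton and Pagès (2002) introduced the following algorithm. A *white noise* is a sequence $(U_n)$ of independent, identically distributed, centred vectors of $\mathbb R^q$ with identity covariance. Choose steps $\gamma_n>0$ with $\gamma_n\to0$ and $\sum\gamma_n=\infty$. Choose weights $\eta_n\ge0$ with $\eta_1>0$ and $H_n:=\eta_1+\dots+\eta_n\to\infty$. Starting from a deterministic point $X_0$, compute
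$$X_k=X_{k-1}+\gamma_kb(X_{k-1})+\sqrt{\gamma_k}\,\sigma(X_{k-1})U_k, \tag{2}$$
$$\nu_n:=\frac1{H_n}\sum_{k=1}^n\eta_k\delta_{X_{k-1}}. \tag{3}$$

Put $a:=\sigma\sigma^*$ and $Af:=(b|\nabla f)+\frac12\mathrm{Tr}(aD^2f)$. We call a probability measure $\nu$ an *invariant distribution* if $a$ and $b$ are locally $\nu$-integrable and
$$\nu(Af)=0\qquad\text{for all } f\in\mathcal C_c^2(\mathbb R^d). \tag{4}$$
The probabilistic meaning of (4) is recalled in Section 2.1. A *weak limit* of $(\nu_n)$ is the limit of a weakly convergent subsequence.

The main theorem of Lamberton and Pagès (2002, Theorem 3) says that, for continuous coefficients admitting a Lyapunov function, $(\nu_n)$ is almost surely tight and its weak limits are invariant. Its proof shows that $\nu_n(Af)\to0$ and then uses the continuity of $Af$. Without continuity this last step breaks down, because the scheme might visit a set of very small Lebesgue measure with positive frequency. Our general result is Theorem 3 in Section 2. The elliptic case can be stated at once.

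**Theorem 1.** *Let $q=d$, let $(\gamma_n)$ be non-increasing and take $\eta=\gamma$. Consider Borel coefficients such that $a$ is uniformly positive definite on bounded sets and, for some $C,\alpha,\beta>0$,*
$$|b(x)|+\|\sigma(x)\|\le C(1+|x|),\qquad 2(x|b(x))+\mathrm{Tr}\,a(x)\le\beta-\alpha|x|^2. \tag{5}$$

*(a) If $U_1$ has a density, then almost surely $(\nu_n)$ is tight and all its weak limits are invariant. If the invariant distribution $\nu$ is unique, then $\nu_n(g)\to\nu(g)$ a.s. for each bounded Borel function $g$.*

*(b) If $U_1$ has no density, there are such coefficients, with $\sigma=I_d$ and a unique invariant distribution $\nu$, for which almost surely no subsequence of $(\nu_n)$ converges to $\nu$.*

*(c) If $U_1$ is Gaussian and $a$ is uniformly positive definite on $\mathbb R^d$, the conclusions of (a) persist when any compactly supported Borel vector field in $L^{d\vee2}$ is added to $b$.*

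Part (b) applies not only to Bernoulli noise, for which the scheme lives on a countable set, but to any noise with a singular component, however small. Theorem 3 also covers general weights, unbounded test functions and degenerate diffusions. It allows an arbitrary white noise when the discontinuities form a suitably negligible set.

The theorem of Lamberton and Pagès has been extended to weakly mean-reverting drifts (Lamberton and Pagès 2003), dissipative systems (Lemaire 2007), Lévy-driven equations (Panloup 2008) and Feller processes (Pagès and Rey 2020). These works identify the limit through test functions for which $Af$ is continuous. Long-time results for irregular drifts include Göttlich *et al.* (2017), Jin *et al.* (2023), Johnston and Sabanis (2023) and Li *et al.* (2023). They use Gaussian increments, a continuous diffusion coefficient and a locally bounded drift. Several of them give rates, which we do not.

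On a finite time interval, Euler schemes with discontinuous coefficients were studied by Gyöngy and Krylov (1996), Chan and Stramer (1998) and Yan (2002). Closest to the present work is Zhang (2019), who treats measurable elliptic coefficients. His discrete Krylov estimate holds in expectation, for a constant step, Gaussian increments, bounded coefficients and test functions in $L^r$ with $r>d$. For locally unbounded drifts it is customary to tame the scheme; see Lê and Ling (2021). The estimates needed here must hold almost surely, over an infinite horizon, for non-Gaussian noise, and at $r=d$ when $d\ge2$.

Several ideas are borrowed. Bounding occupation times by means of a convex solution of a Monge–Ampère equation is Krylov's method (Krylov 1980), applied to invariant measures by Bogachev *et al.* (2001). Alexandrov's estimate is used at the scale of one step by Kuo and Trudinger (1990) and Arroyo *et al.* (2021). The continuous-time theory of drifts in $L^d$ is developed in Krylov (2021). Our counterexample adapts a Besicovitch-type construction; see Sawyer (1987). The summation by parts and the Lyapunov argument follow Lamberton and Pagès (2002).

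We write $B(y,R)$ for a closed ball, $B_R:=B(0,R)$, $|N|$ for Lebesgue measure and $\Delta x_k:=x_k-x_{k-1}$. Conditional expectation and probability given $U_1,\dots,U_k$ are denoted by $\mathbb E_k$ and $\mathbb P_k$. The centred Hardy–Littlewood maximal function $\mathcal Mg$ satisfies $\|\mathcal Mg\|_r\le C\|g\|_r$ for $r>1$. We use Chow's theorem in the following form (Hall and Heyde 1980, Theorem 2.17): a series of martingale increments $D_k$ converges a.s. if $\sum\mathbb E|D_k|^{1+\rho}<\infty$ for some $\rho\in(0,1]$. Our test functions come from the following result.

**Theorem 2 (McCann 1995).** *Let $\mu,\mu'$ be probability measures on $\mathbb R^m$, with $\mu$ absolutely continuous. There is a convex function $u:\mathbb R^m\to\mathbb R\cup\{+\infty\}$ whose gradient exists $\mu$-a.e. and maps $\mu$ to $\mu'$.*

Section 2 states the main results. Section 3 bounds the time spent by the scheme in small sets. Tightness is proved in Section 4, and the limits are identified in Section 5. Section 6 contains the counterexamples, and Section 7 an application to mechanical systems.

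## 2. The main almost sure convergence results

We write $b=b_0+b_1$, where $b_1$ is the singular part of the drift, possibly zero. All functions are Borel and defined everywhere. On $(b_0,\sigma)$ we impose the Lyapunov condition of Lamberton and Pagès.

**Assumption $(\mathcal L_{V,p})$**, $p\ge1$. *There is a $\mathcal C^2$ function $V$ with $\inf V>0$, bounded Hessian and $V(x)\to\infty$ as $|x|\to\infty$, such that, for some $c_V,\alpha,\beta>0$,*
$$|\nabla V|^2+|b_0|^2+\mathrm{Tr}\,a\le c_VV,\qquad(\nabla V|b_0)+\lambda_p\mathrm{Tr}\,a\le\beta-\alpha V.$$
*Here $\lambda_p$ is the least non-negative number with $D^2V+(p-1)\nabla V\otimes\nabla V/V\le2\lambda_pI_d$ everywhere.*

Put $w_n:=\eta_n/\gamma_n$ and $w_0:=0$. For $\rho\in(0,1]$, we use their step–weight conditions
$$\sum_{n\ge1}\frac{(\Delta w_n)_+}{H_n}<\infty,\qquad\sum_{n\ge1}\Big(\frac{\eta_n}{H_n\sqrt{\gamma_n}}\Big)^{1+\rho}<\infty. \tag{6}$$
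In two of the three cases below we also require
$$\kappa:=\sup_n\gamma_{n+1}/\gamma_n<\infty. \tag{7}$$

**Definition 1.** An *elliptic chart* is a pair $(O,\pi)$, where $O\subset\mathbb R^d$ is bounded and open, $\pi:\mathbb R^d\to\mathbb R^m$ is $\mathcal C^2$ with bounded first and second derivatives, and $D\pi\,a\,D\pi^*\ge\lambda I_m$ on $O$ for some $\lambda>0$. The dimension $m\ge1$ may depend on the chart. We consider three classes of real Borel functions on $\mathbb R^d$.

- $\mathcal G_A$ consists of the locally bounded $g$ whose set of discontinuity points is covered by countably many sets $O\cap\pi^{-1}(N)$, with $(O,\pi)$ an elliptic chart and $|N|=0$.
- $\mathcal G_B$ consists of the locally bounded $g$ such that every discontinuity point lies in an elliptic chart $(O,\pi)$ for which the restriction of $g$ to each fibre $O\cap\pi^{-1}(\{y\})$ is continuous.
- $\mathcal G_C$ consists of the $g$ that belong to $L^{d\vee2}_{\rm loc}$.

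The three cases are as follows.

**(A)** $b_1=0$, and the entries of $b$ and $a$ belong to $\mathcal G_A$.

**(B)** $b_1=0$, the entries of $b$ and $a$ belong to $\mathcal G_B$, $U_1$ has a density, and (7) holds.

**(C)** $b_1\in L^{d\vee2p}$ has compact support, $a\ge\lambda I_d$ on $\mathbb R^d$ for some $\lambda>0$, and (7) holds. Moreover, $U_1$ has a density bounded by $\Phi(|z|)$, where $\Phi$ is bounded and non-increasing and $\int_{\mathbb R^q}\Phi(|z|)\,dz<\infty$.

**Theorem 3.** *Let $p\ge1$, $\rho\in(0,1]$ and $s:=p/(1+\rho)$. Assume $(\mathcal L_{V,p})$, $\mathbb E|U_1|^{2p}<\infty$ and (6). Assume one of (A), (B), (C), and let $\mathcal G$ be the corresponding class.*

*(a) Almost surely, $\sup_n\nu_n(V^s)<\infty$. In particular, $(\nu_n)$ is tight.*

*(b) Almost surely, every weak limit of $(\nu_n)$ is an invariant distribution of (1).*

*(c) Let $g\in\mathcal G$ with $g=o(V^s)$ at infinity. Almost surely, $\nu_{n_j}(g)\to\nu(g)$ for every subsequence $(\nu_{n_j})$ converging weakly to some $\nu$.*

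*Consequently, if the invariant distribution $\nu$ is unique, then $\nu_n\Rightarrow\nu$ a.s., and $\nu_n(g)\to\nu(g)$ a.s. for each such $g$.*

The assumption on the noise in (B) cannot be weakened.

**Theorem 4.** *Let $q=d$, let $U_1$ have no density, and assume (6). For every $\varepsilon>0$ there is a Borel drift with $\sup_x|b(x)+x|\le\varepsilon$ such that, with $\sigma=I_d$, equation (1) has a unique invariant distribution $\nu$ and the following holds. For every $X_0$, almost surely, $(\nu_n)$ is tight and $\nu$ is not one of its weak limits.*

Theorem 1 follows from these two theorems with $V=1+|x|^2$ and $p=\rho=1$.

### 2.1. The regularity assumptions

**Remark 1.** Continuous coefficients satisfy (A), so Theorem 3 contains Theorem 3 of Lamberton and Pagès (2002). The extra conditions imposed there when $p\le1+\rho$ are not needed. Case (A) also allows jumps across a $\mathcal C^2$ hypersurface $\{\pi=0\}$ near which $(\nabla\pi|a\nabla\pi)$ is bounded away from zero.

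**Remark 2.** Suppose that $a$ is uniformly positive definite on bounded sets. Then any open ball, with $\pi$ the identity, is an elliptic chart whose fibres are points. Hence $\mathcal G_B$ contains all locally bounded Borel functions, and $\mathcal G_A$ contains those that are continuous almost everywhere.

**Remark 3.** Suppose that $\nu$ satisfies (4) and that $(\|a(x)\|+|(b(x)|x)|)/(1+|x|)^2$ is $\nu$-integrable. The superposition principle (Bogachev *et al.* 2021, Theorem 1.1) then gives, on every interval $[0,T]$, a weak solution of (1) with law $\nu$ at all times. The integrability condition is automatic here, since the coefficients grow at most linearly outside a compact set.

Thus, when (1) is weakly well posed, (4) means invariance under its semigroup. For Borel elliptic $a$ and $d\ge3$, weak uniqueness can fail (Nadirashvili 1997), and we do not assert that the invariant distribution is unique.

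### 2.2. Steps and weights

If $\eta=\gamma$, then (6) holds with $\rho=1$ for every step sequence. It also holds with $\rho=1$ for $\eta_n=1$ and $\gamma_n=n^{-c}$, $0<c<1$. If (6) holds for some $\rho$, it holds for $\rho=1$. Condition (7) is satisfied by all non-increasing steps. We do not know whether it can be removed from (B) and (C).

## 3. Almost sure occupation estimates

In Sections 3–5 we assume $(\mathcal L_{V,p})$, $\mathbb E|U_1|^{2p}<\infty$ and (6), and that either $b_1=0$ or (C) holds. We call these the *standing assumptions*. They involve no regularity of the coefficients.

Put $r:=d\vee2$. Constants $C$ are deterministic and independent of $k$ and $n$. When a norm of $h$ or $g$, or the measure of $N$, is displayed, $C$ is independent of that object too. "Large $k$" refers to a deterministic threshold. Since $H_n\to\infty$, finitely many indices can always be ignored.

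**Proposition 1.** *(a) Let $b_1=0$ and let $(O,\pi)$ be an elliptic chart. Almost surely, every weak limit $\nu$ satisfies $\nu(O\cap\pi^{-1}(N))\le C|N|^{1/m}$ for all Borel sets $N\subset\mathbb R^m$.*

*(b) Assume (B). Let $(O,\pi)$ be an elliptic chart, $K\subset O$ compact and $\varepsilon>0$. There is $C$ such that, for each Borel set $N\subset\mathbb R^m$,*
$$\limsup_n\nu_n(K\cap\pi^{-1}(N))\le\varepsilon+C|N|^{1/(m\vee2)}\quad a.s.$$

*(c) Assume (C) and let $R\ge1$. For each Borel $g\ge0$ in $L^r$ vanishing outside $B_R$, we have $\limsup_n\nu_n(g)\le C\|g\|_r$ a.s. Almost surely, every weak limit satisfies $\nu(g)\le C\|g\|_r$ for all such $g$.*

We split one step of the scheme by setting
$$Z_k:=X_{k-1}+\gamma_kb(X_{k-1}),\qquad\xi_k:=X_k-Z_k,\qquad t_k:=\gamma_k|b_1(X_{k-1})|.$$
The function $\sqrt V$ is Lipschitz, so $|b_0|+\|\sigma\|\le C\sqrt V\le C(1+|x|)$. For large $k$, either $X_{k-1}$ lies in the compact support of $b_1$, or $|Z_k-X_{k-1}|\le(1+|X_{k-1}|)/2$. In both cases
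$$1+|X_{k-1}|\le C(1+|Z_k|),\qquad\mathbb E_{k-1}|\xi_k|^2\le C\gamma_k(1+|Z_k|)^2. \tag{8}$$
By Chebyshev's inequality, for $R\ge1$,
$$\mathbb P_{k-1}(|X_k|\le R)\le C\gamma_k\qquad\text{on }\{|Z_k|>2R\}. \tag{9}$$

**Lemma 1.** *(a) If $(x_k)$ is bounded, then $\sum_{k\le n}w_k\Delta x_k=o(H_n)$.*

*(b) If $D_k$ are martingale increments, for any filtration, with $\mathbb E|D_k|^{1+\rho}\le C\gamma_k^{(1+\rho)/2}$, then $\sum_{k\le n}w_kD_k=o(H_n)$ a.s. This applies in particular if $\mathbb ED_k^2\le C\gamma_k$.*

*(c) If $F$ is Lipschitz with compact support, then $\sum_{k\le n}w_k\mathbb E_{k-1}\Delta F(X_k)=o(H_n)$ a.s.*

*(d) If $g$ is Borel and $\gamma_{k+1}\mathbb E_{k-1}g^2(X_k)$ is bounded by a constant, then*
$$H_n\nu_n(g)=\sum_{k\le n}w_k\gamma_{k+1}\mathbb E_{k-1}g(X_k)+o(H_n)\quad a.s.$$

**Proof.** (a) Summation by parts bounds the sum by
$$\sup_k|x_k|\Big(w_n+\sum_{k\le n}|\Delta w_k|\Big)=2\sup_k|x_k|\sum_{k\le n}(\Delta w_k)_+.$$
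This is $o(H_n)$ by (6) and Kronecker's lemma.

(b) By (6) and Chow's theorem, $\sum w_kD_k/H_k$ converges a.s. Apply Kronecker's lemma.

(c) Let $B_R$ contain the support of $F$. The conditional variance of $F(X_k)$ is at most $\mathbb E_{k-1}(F(X_k)-F(Z_k))^2$. This is at most $C\gamma_k$, by (8) if $|Z_k|\le2R$ and by (9) otherwise. Apply (a) to $F(X_k)$ and (b) to $F(X_k)-\mathbb E_{k-1}F(X_k)$.

(d) The sequence $x_k:=\gamma_{k+1}\mathbb E_{k-1}g(X_k)$ is bounded, and for $k\ge2$,
$$\eta_kg(X_{k-1})=w_kx_k-w_k\Delta x_k+w_k\big(\gamma_kg(X_{k-1})-x_{k-1}\big).$$
The last bracket is a martingale increment with second moment at most $C\gamma_k$. Apply (a) and (b). □

The next lemma provides the test functions. It holds for every white noise.

**Lemma 2.** *Let $\lambda>0$. For each non-negative Borel $h\in L^m(\mathbb R^m)$ there is a convex function $u$, with $u(0)=0$ and Lipschitz constant at most $C\|h\|_m$, such that*
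$$\mathbb E\,u(y+\sqrt\gamma\,SU_1)-u(y)\ge\gamma\inf_{B(y,\sqrt\gamma)}h \tag{10}$$
*for all $y\in\mathbb R^m$, all $\gamma>0$ and all $m\times q$ matrices $S$ with $SS^*\ge\lambda I_m$. The constant depends only on $m$, $\lambda$ and the law of $U_1$.*

**Proof.** We first find $r_0>0$ such that every non-negative convex function $\varphi$ on $\mathbb R^q$ satisfies
$$\sup_{B_{r_0}}\varphi\le2\,\mathbb E\varphi(U_1).$$
Choose $L$ with $\Sigma:=\mathbb E[U_1U_1^*\mathbf 1_{|U_1|\le L}]\ge I_q/2$. Put $r_0:=1/(4L)$ and $\bar U:=U_1\mathbf 1_{|U_1|\le L}-\mathbb E[U_1\mathbf 1_{|U_1|\le L}]$. For $|e|\le r_0$, the variable $\Theta:=1+(\bar U|\Sigma^{-1}e)$ satisfies $0\le\Theta\le2$, $\mathbb E\Theta=1$ and $\mathbb E[\Theta U_1]=e$. Jensen's inequality gives $\varphi(e)\le\mathbb E[\Theta\varphi(U_1)]\le2\mathbb E\varphi(U_1)$.

If $\|h\|_m=0$, take $u=0$. Otherwise, by adding to $h$ a positive function of the same norm, we may assume that $h>0$ everywhere. Theorem 2 gives a convex $u$ whose gradient maps $h^m\,dy$ to Lebesgue measure on the centred ball of volume $\|h\|_m^m$. This function is finite almost everywhere, hence everywhere. Its Lipschitz constant is at most the radius of that ball. We normalize it by $u(0)=0$.

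Fix $y$, a subgradient $\ell$ of $u$ at $y$, and $\delta>0$. Put
$$v(z):=u(y+z)-u(y)-(\ell|z)\ge0,\qquad\bar v:=\sup_{B_{2\delta}}v.$$
By convexity, $|\nabla v|\le\bar v/\delta$ almost everywhere on $B_\delta$. So $\nabla u$ sends almost all of $B(y,\delta)$ into $B(\ell,\bar v/\delta)$, and
$$\int_{B(y,\delta)}h^m\le|B(\ell,\bar v/\delta)|.$$
It follows that $\bar v\ge\delta^2\inf_{B(y,\delta)}h$.

Take $\delta=c_0\sqrt\gamma$ with $c_0:=\min(1,\sqrt\lambda\,r_0/2)$. Then $\sqrt\gamma\,S(B_{r_0})\supset B_{2\delta}$. The first step, applied to $\varphi=v(\sqrt\gamma\,S\,\cdot)$, gives
$$\mathbb E\,u(y+\sqrt\gamma SU_1)-u(y)=\mathbb E\,v(\sqrt\gamma SU_1)\ge\frac{\bar v}2\ge\frac{c_0^2}2\,\gamma\inf_{B(y,\sqrt\gamma)}h.$$
Multiply $u$ by $2/c_0^2$. □

**Lemma 3.** *Let $(O,\pi)$ be an elliptic chart and $R\ge1$. For each non-negative Borel $h\in L^m(\mathbb R^m)$ there is a compactly supported Lipschitz function $F$ on $\mathbb R^d$ such that, for large $k$,*
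$$\gamma_k\mathbf 1_{\{X_{k-1}\in O,\ |Z_k|\le R\}}\inf_{B(\pi(Z_k),\sqrt{\gamma_k})}h\le\mathbb E_{k-1}\Delta F(X_k)+C\|h\|_m(\gamma_k+t_k). \tag{11}$$

**Proof.** We may assume $\|h\|_m=1$. Take $u$ from Lemma 2 and $\chi\in\mathcal C^2_c$ with $\mathbf 1_{B_R}\le\chi\le\mathbf 1_{B_{2R}}$. Put $G:=u\circ\pi$ and $F:=\chi G$. Both $F$ and its Lipschitz constant are bounded by $C$.

The difference $F(Z_k)-F(X_{k-1})$ vanishes unless one of the two points lies in $B_{2R}$. In that case $|X_{k-1}|\le C$ by (8). Hence $|F(Z_k)-F(X_{k-1})|\le C(\gamma_k+t_k)$, and it remains to bound $\mathbb E_{k-1}F(X_k)-F(Z_k)$ from below.

On $\{|Z_k|>4R\}$, this quantity is at least $-C\gamma_k$ by (9). On $\{|Z_k|\le4R\}$, we have $|X_{k-1}|\le C$ and $\mathbb E_{k-1}|\xi_k|^2\le C\gamma_k$. Writing $[\varphi]:=\varphi(X_k)-\varphi(Z_k)$, we have
$$[F]=\chi(Z_k)[G]+G(Z_k)[\chi]+[\chi][G].$$
Since $\xi_k$ is conditionally centred, the last two terms have conditional expectation $O(\gamma_k)$. Also,
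$$|[\pi]-D\pi(X_{k-1})\xi_k|\le C|\xi_k|(|\xi_k|+\gamma_k+t_k).$$
With $S:=(D\pi\,\sigma)(X_{k-1})$, this gives
$$\mathbb E_{k-1}[G]\ge\mathbb E_{k-1}u(\pi(Z_k)+\sqrt{\gamma_k}SU_k)-u(\pi(Z_k))-C(\gamma_k+t_k).$$
The difference of the two terms involving $u$ is always non-negative, by convexity. When $X_{k-1}\in O$, it is bounded below by (10). □

When the noise has a density, the next lemma turns the infimum in (11) into a bound at the point $X_k$ itself.

**Lemma 4.** *Let $L\ge1$ and let $S$ be an $m\times q$ matrix with $SS^*\ge\lambda I_m$. Let $\Psi:B_L\subset\mathbb R^q\to\mathbb R^m$ satisfy $\Psi(0)=0$, and suppose that $\Psi-S$ has Lipschitz constant at most $\sqrt\lambda/2$. Then, for Borel $g\ge0$, $y\in\mathbb R^m$ and $\delta>0$,*
$$L^{-q}\int_{B_L}g(y+\delta\Psi(z))\,dz\le C\min\Big\{\delta^{-m}\|g\|_1,\ (1+\|S\|)^m\inf_{B(y,\delta)}\mathcal Mg\Big\},$$
*where $C$ depends only on $q$ and $\lambda$.*

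**Proof.** On each slice of $B_L$ parallel to $(\ker S)^\perp$, the map $\Psi$ multiplies distances by at least $\sqrt\lambda/2$. By Fubini's theorem, $|\Psi^{-1}(E)|\le CL^{q-m}|E|$ for Borel $E$. Since $|\Psi|\le2\|S\|L$, the left-hand side is at most
$$C(\delta L)^{-m}\int_{B(y,2\|S\|\delta L)}g.$$
This gives the first bound. For the second, note that the domain of integration lies in $B(y',(1+2\|S\|)\delta L)$ for every $y'\in B(y,\delta)$. □

**Proof of Proposition 1.** In (a) and (b), choose $R$ so that $|Z_k|\le R$ whenever $X_{k-1}\in O$. On that event $|Z_k-X_{k-1}|\le C\gamma_k$.

(a) Let $h\ge0$ be continuous with compact support. On $\{X_{k-1}\in O\}$, the infimum in (11) is at least $h(\pi(X_{k-1}))-o(1)$, uniformly. Multiply (11) by $w_k$, sum, and use Lemma 1(c). We get
$$\limsup_n\nu_n(\mathbf 1_O\,h\circ\pi)\le C\|h\|_m\quad\text{a.s.}$$
The integrand is lower semicontinuous, so every weak limit obeys the same bound. Using a countable dense family, we obtain this for all such $h$ outside a single null set. The assertion follows for open $N$ by monotone convergence, and then for Borel $N$ by outer regularity.

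(b) Let $\varphi$ be the density of $U_1$, and choose $L\ge1$ with $\int(\varphi-L\mathbf 1_{B_L})_+\le\varepsilon/\kappa$. We may assume $|N|<\infty$. Let $g$ be the indicator of $K\cap\pi^{-1}(N)$.

For $x\notin O$ we have $\mathrm{dist}(x,K)\ge c(1+|x|)$ with $c>0$. So Chebyshev's inequality gives $\mathbb E_{k-1}g(X_k)\le C\gamma_k$ on $\{X_{k-1}\notin O\}$.

On $\{X_{k-1}\in O\}$, put
$$\Psi(z):=\frac{\pi(Z_k+\sqrt{\gamma_k}\sigma(X_{k-1})z)-\pi(Z_k)}{\sqrt{\gamma_k}},\qquad S:=(D\pi\,\sigma)(X_{k-1}).$$
Then $\|D\Psi-S\|\le C\sqrt{\gamma_k}$ on $B_L$. For large $k$, Lemma 4 yields
$$\mathbb E_{k-1}g(X_k)\le\varepsilon/\kappa+C\inf_{B(\pi(Z_k),\sqrt{\gamma_k})}h,\qquad h:=\mathbf 1_{B'}\,\mathcal M\mathbf 1_N,$$
where $B'$ is a fixed ball containing $\pi(B_R)+B_1$. Hölder's inequality and the maximal inequality give $\|h\|_m\le C|N|^{1/(m\vee2)}$. Insert these bounds in Lemma 1(d), use $w_k\gamma_{k+1}\le\kappa\eta_k$, and conclude by (11) and Lemma 1(c).

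(c) The density of $U_1$ is at most $\sum_{j\ge0}c_j2^{-jq}\mathbf 1_{B_{2^j}}$, where $c_0=\Phi(0)$ and $c_j=2^{jq}\Phi(2^{j-1})$ for $j\ge1$. The $c_j$ are summable. Lemma 4 with $\Psi=S=\sigma(X_{k-1})$ therefore gives, for every Borel $g\ge0$,
$$\mathbb E_{k-1}g(X_k)\le C\min\Big\{\gamma_k^{-d/2}\|g\|_1,\ (1+|X_{k-1}|)^d\inf_{B(Z_k,\sqrt{\gamma_k})}\mathcal Mg\Big\}. \tag{12}$$

Now let $g\in L^r$ vanish outside $B_R$. On $\{|Z_k|>2R\}$, Hölder's inequality, (9), and (12) applied to $g^r$ give
$$\mathbb E_{k-1}g(X_k)\le C\|g\|_r\,\gamma_k^{1-1/r-d/(2r)}\le C\|g\|_r,$$
because $r\ge2$ and $r\ge d$.

On $\{|Z_k|\le2R\}$, the point $X_{k-1}$ lies in a fixed open ball $O$, by (8). Here we use the second bound in (12), and Lemma 3 with $\pi$ the identity, radius $2R$ and $h=\mathbf 1_{B_{2R+1}}\mathcal Mg$. Note that $\|h\|_d\le C\|g\|_r$. Combining the two cases with (7), we find a compactly supported Lipschitz $F$ such that, for large $k$,
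$$\gamma_{k+1}\mathbb E_{k-1}g(X_k)\le\mathbb E_{k-1}\Delta F(X_k)+C_R\|g\|_r(\gamma_k+t_k), \tag{13}$$
with $C_R$ independent of $g$.

By (12), $\gamma_{k+1}\mathbb E_{k-1}g^2(X_k)\le C\gamma_k^{1-d/r}\|g\|_r^2$, so Lemma 1(d) applies. With Lemma 1(c), it gives
$$\nu_n(g)\le C_R\|g\|_r\big(1+\nu_n(|b_1|)\big)+o(1)\quad\text{a.s.} \tag{14}$$
We may assume that $B_R$ contains the support of $b_1$. Take $g=|b_1|\mathbf 1_{|b_1|>L}$, with $L$ so large that $C_R\|g\|_r\le1/2$. Since $|b_1|\le L+g$ and $\nu_n(|b_1|)$ is finite, (14) gives
$$\limsup_n\nu_n(|b_1|)\le2L+1\quad\text{a.s.} \tag{15}$$
Returning to (14) proves the first assertion.

Apply that assertion, with $R+1$ in place of $R$, to a countable dense family of non-negative continuous functions. It shows that, on the interior of $B_{R+1}$, every weak limit has a density whose norm in the dual of $L^r$ is at most $C$. This proves the second assertion. □

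## 4. Almost sure tightness

We now prove part (a) of Theorem 3. The new difficulty is that one visit near a singularity of $b_1$ can throw the scheme arbitrarily far.

**Theorem 5.** *Under the standing assumptions, $\sup_n\nu_n(V^s)<\infty$ a.s., where $s=p/(1+\rho)$.*

We need two facts about $t_k$, both trivial if $b_1=0$. First, use (13) with the function $g$ chosen for (15). For some compactly supported Lipschitz $F$ and large $k$,
$$\mathbb E_{k-1}t_{k+1}\le\tfrac12t_k+\mathbb E_{k-1}\Delta F(X_k)+C\gamma_k. \tag{16}$$
Second, apply (12) to $|b_1|^{d\vee2p}$, and use Jensen's inequality and (7). For real $j\in[1,2p]$,
$$\mathbb E_{k-1}t_{k+1}^j\le C\gamma_{k+1}^{\,j}\,\gamma_k^{-jd/(2(d\vee2p))}\le C\gamma_{k+1}^{j/2}. \tag{17}$$

**Lemma 5.** *For $\theta\in[\frac12,p]$ there is $\alpha'>0$ such that, for large $k$,*
$$\mathbb E_{k-1}V^\theta(X_k)\le(1-\alpha'\gamma_k)V^\theta(X_{k-1})+C(\gamma_k+t_k+t_k^{2\theta}). \tag{18}$$
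*Moreover, $\sup_k\mathbb EV^p(X_k)<\infty$.*

**Proof.** Put $D:=\gamma b_0(x)+\sqrt\gamma\sigma(x)U_1$, with $\gamma\le1$. Then $|D|\le C\sqrt{\gamma V(x)}(1+|U_1|)$. Since $\sqrt V$ is Lipschitz and $D^2(V^p)\le2p\lambda_pV^{p-1}I_d$, Taylor's formula gives
$$V^p(x+D)\le V^p(x)+pV^{p-1}(x)\Big((\nabla V(x)|D)+\lambda_p\big(1+C\sqrt\gamma(1+|U_1|)\big)^{2p-2}|D|^2\Big).$$
By dominated convergence and $(\mathcal L_{V,p})$, uniformly in $x$,
$$\mathbb EV^p(x+D)\le V^p(x)\big(1+p\gamma(\beta/V(x)-\alpha)+o(\gamma)\big).$$
By concavity of $y\mapsto y^{\theta/p}$, the same inequality holds with $\theta$ in place of $p$. As $\beta V^{\theta-1}\le\frac\alpha2V^\theta+C$, this proves (18), without the terms in $t_k$, for $X_k':=X_k-\gamma_kb_1(X_{k-1})$ in place of $X_k$.

The Lipschitz property of $\sqrt V$ also gives
$$|V^\theta(x+y)-V^\theta(x)|\le C|y|\big(\sqrt{V(x)}+|y|\big)^{2\theta-1}. \tag{19}$$
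If $t_k\neq0$, then $X_{k-1}$ lies in a fixed compact set, so $\sqrt{V(X'_k)}\le C(1+|U_k|)$. Hence $\mathbb E_{k-1}|V^\theta(X_k)-V^\theta(X_k')|\le C(t_k+t_k^{2\theta})$, and (18) follows.

Put $v_k:=\mathbb EV^p(X_k)$, which is finite by induction and (17). By (17) and (18), for large $k$,
$$v_k\le(1-\alpha'\gamma_k)v_{k-1}+C\gamma_k+C_0\mathbb Et_k.$$
Define $y_k:=v_k+2C_0\big(\mathbb Et_{k+1}-\mathbb EF(X_k)\big)$, with $F$ as in (16). Then $\Delta y_k\le-\alpha'\gamma_kv_{k-1}+C\gamma_k$. The sequence $y_k-v_k$ is bounded, so $y_k\le(1-\alpha'\gamma_k)y_{k-1}+C\gamma_k$. Thus $(y_k)$ is bounded above, and so is $(v_k)$. □

**Proof of Theorem 5.** Note that $s\in[\frac12,p]$. Put $M_k:=V^s(X_k)-\mathbb E_{k-1}V^s(X_k)$. By (18),
$$\alpha'\eta_kV^s(X_{k-1})\le-w_k\Delta V^s(X_k)+w_kM_k+Cw_k(\gamma_k+t_k+t_k^{2s}).$$
We sum over $k\le n$ and treat the three terms in turn.

Summation by parts bounds the first sum above by $\sum_{k\le n}(\Delta w_k)_+V^s(X_{k-1})$. This is $o(H_n)$ a.s., because $\sum_k(\Delta w_k)_+V^s(X_{k-1})/H_k$ has finite expectation.

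For the second sum, (19) gives
$$|V^s(X_k)-V^s(Z_k)|\le C\sqrt{\gamma_k}\big(\sqrt{V(X_{k-1})}+t_k\big)^{2s}(1+|U_k|)^{2s}.$$
Since $2s(1+\rho)=2p$, Lemma 5 and (17) show that $\mathbb E|M_k|^{1+\rho}\le C\gamma_k^{(1+\rho)/2}$. The sum is therefore $o(H_n)$, by Lemma 1(b).

For the third, $\sum_{k\le n}w_k(\gamma_k+t_k)=O(H_n)$ by (15). Put $T_k:=t_k^{2s}-t_k$, so that $T_k\le t_k^{2p}$. By (17), $\mathbb E_{k-2}T_k\le C\gamma_k$ and $\mathbb E|T_k|^{1+\rho}\le C\gamma_k^{(1+\rho)/2}$. Lemma 1(b), applied to $T_k-\mathbb E_{k-2}T_k$, gives $\sum_{k\le n}w_kT_k\le CH_n+o(H_n)$. □

## 5. Identification of the weak limits

Parts (b) and (c) of Theorem 3 rest on two lemmas. The first uses no regularity of the coefficients.

**Lemma 6.** *Under the standing assumptions, $\nu_n(Af)\to0$ a.s. for every $f\in\mathcal C^2_c$.*

**Proof.** Put
$$A_\gamma f(x):=\gamma^{-1}\big(\mathbb Ef(x+\gamma b(x)+\sqrt\gamma\sigma(x)U_1)-f(x)\big).$$
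Lemma 1(c) says that $H_n^{-1}\sum_{k\le n}\eta_kA_{\gamma_k}f(X_{k-1})\to0$ a.s.

Fix $L\ge1$, and let $B_R$, $R\ge1$, contain the supports of $f$ and $b_1$. We claim that $A_\gamma f\to Af$ uniformly on $\{|b_1|\le L\}$. On the part of this set inside $B_{4R}$, the coefficients are bounded, and the claim follows from Taylor's formula and dominated convergence. Outside $B_{4R}$ we have $f=Af=0$. For small $\gamma$, a step from there into $B_R$ requires $|U_1|\ge c/\sqrt\gamma$, with $c>0$ independent of $x$. This event has probability $o(\gamma)$, which proves the claim.

This settles the case $b_1=0$. Under (C), on $\{|b_1|>L\}$ we have
$$|A_\gamma f|+|Af|\le2\|\nabla f\|_\infty|b|+\|D^2f\|_\infty\mathrm{Tr}\,a\le C|b_1|,$$
with $C$ independent of $L$. Proposition 1(c) gives $\limsup_n|\nu_n(Af)|\le C\|b_1\mathbf 1_{|b_1|>L}\|_r$ a.s. Let $L\to\infty$ along the integers. □

**Lemma 7.** *Under the assumptions of Theorem 3, let $g\in\mathcal G$ have compact support. Almost surely, whenever $\nu_{n_j}\Rightarrow\nu$, we have $g\in L^1(\nu)$ and $\nu_{n_j}(g)\to\nu(g)$.*

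**Proof.** In case (A), Proposition 1(a) shows that every weak limit gives zero mass to the discontinuity set of the bounded function $g$. The portmanteau theorem applies.

In the other cases it suffices to find, for each $\varepsilon>0$, a continuous compactly supported $g_\varepsilon$ such that, almost surely,
$$\limsup_n\nu_n(|g-g_\varepsilon|)\le C\varepsilon\quad\text{and}\quad\nu(|g-g_\varepsilon|)\le C\varepsilon\ \text{ for all weak limits }\nu, \tag{20}$$
with $C$ independent of $\varepsilon$. In case (C), approximate $g$ in $L^r$ and use Proposition 1(c).

In case (B), we attach a compact neighbourhood $K$ to each point $x$ of the support of $g$.

- If $g$ is continuous at $x$, choose $K$ so that $|g-g(x)|\le\varepsilon$ on $K$, and put $g_K:=g(x)$.
- Otherwise, let $(O,\pi)$ be a chart as in the definition of $\mathcal G_B$. Since $D\pi(x)$ is onto, the inverse function theorem gives a compact neighbourhood $K\subset O$ homeomorphic to a product $Q\times Q'$ of closed cubes, with first coordinate $\pi$. (If $m=d$, then $Q'$ is a point.) In these coordinates, $y\mapsto g(y,\cdot)$ is a Borel map from $Q$ to the separable space $\mathcal C(Q')$. By Lusin's theorem, its restriction to a compact set $Q\setminus N$ is continuous, with $|N|$ as small as we wish. Tietze's theorem then gives a continuous $g_K$ on $\mathbb R^d$, bounded by $\|g\|_\infty$ and equal to $g$ on $K\setminus\pi^{-1}(N)$.

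Select $K_1,\dots,K_J$ whose interiors cover the support of $g$. Take continuous $\chi_i\ge0$ supported in $K_i$, with $\sum\chi_i\le1$ everywhere and $\sum\chi_i=1$ on that support. Put $g_\varepsilon:=\sum\chi_ig_{K_i}$. Then
$$|g-g_\varepsilon|\le\varepsilon+2\|g\|_\infty\sum_i\mathbf 1_{K_i\cap\pi_i^{-1}(N_i)},$$
where the sum is over neighbourhoods of the second kind. The sets $N_i$ can be chosen after the cover. Proposition 1(a), together with Proposition 1(b) for $\varepsilon/J$, gives (20) once they are small enough. □

**Proof of Theorem 3.** Part (a) is Theorem 5.

Each class $\mathcal G$ is stable under multiplication by continuous functions and contains the entries of $a$ and $b$. By Lemma 7, these entries are a.s. locally integrable for every weak limit. Moreover, for $f\in\mathcal C_c^2$, the function $Af$ is a finite sum of compactly supported members of $\mathcal G$.

Choose a countable subset of $\mathcal C^2_c$ which, for each integer $R$, contains a $\mathcal C^2$-dense subset of the functions supported in $B_R$. By Lemmas 6 and 7, almost surely every weak limit satisfies $\nu(Af)=0$ on this subset. Local integrability extends the identity to all of $\mathcal C^2_c$. This proves (b).

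For (c), apply Lemma 7 to $\chi_Rg$, where $\chi_R$ is continuous and $\mathbf 1_{B_R}\le\chi_R\le\mathbf 1_{B_{2R}}$. Under each $\nu_n$ and each weak limit, the integral of $(1-\chi_R)|g|$ is at most
$$\sup_{|x|>R}\frac{|g(x)|}{V^s(x)}\ \sup_n\nu_n(V^s).$$
This tends to zero as $R\to\infty$. □

## 6. Optimality of the assumptions

### 6.1. The noise must have a density

To prove Theorem 4, we construct a drift for which the deterministic part of every Euler step sends the whole space into a very thin set.

**Lemma 8.** *Let $(c_k)$ be real numbers, let $(S_k)$ be compact Lebesgue-null subsets of $\mathbb R^d$, and let $\delta>0$. There is a Borel map $\psi:\mathbb R^d\to B_\delta$ such that $\{c_kx+\psi(x):x\in\mathbb R^d\}+S_k$ is Lebesgue-null for every $k$.*

**Proof.** Let $(k_j)_{j\ge1}$ take every value infinitely often. Start with $\psi_0=0$ and $\varepsilon_0=\delta$. Suppose that $\psi_{j-1}$ is affine on each half-open cube of a dyadic grid, with the same linear part on all cubes. On each cube $Q$ of a finer dyadic grid, with centre $x_Q$, put
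$$\psi_j(x):=\psi_{j-1}(x_Q)-c_{k_j}(x-x_Q).$$
Take this grid so fine that $|\psi_j-\psi_{j-1}|\le\varepsilon_{j-1}/2$.

The set $T_j:=\{c_{k_j}x+\psi_j(x):|x|\le j\}$ is finite, so $T_j+S_{k_j}$ is compact and null. Choose $0<\varepsilon_j\le\varepsilon_{j-1}/2$ with $|T_j+S_{k_j}+B_{\varepsilon_j}|\le1/j$.

The maps $\psi_j$ converge uniformly to a Borel map $\psi$, and $|\psi-\psi_j|\le\varepsilon_j$ for all $j\ge0$. For fixed $k$ and $R$, the set $\{c_kx+\psi(x):|x|\le R\}+S_k$ therefore has outer measure at most $1/j$ for infinitely many $j$. □

**Proof of Theorem 4.** There is a compact null set $S$ with $\vartheta:=\mathbb P(U_1\in S)>0$. Fix $\chi\in\mathcal C^2_c$ equal to 1 near $B_1$, and put $f_R(x):=x_1\chi(x/R)$. Then $\partial_1f_R=1$ on $B_R$, and $|\nabla f_R|\le C_1$ with $C_1\ge1$ independent of $R$. Put $\varepsilon':=\varepsilon/2$ and choose $0<\delta<\varepsilon'\vartheta/(2C_1)$.

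Apply Lemma 8 with $c_k=(1-\gamma_k)/\gamma_k$ and $S_k=S/\sqrt{\gamma_k}$. The sets
$$E_k:=\{(1-\gamma_k)x+\gamma_k\psi(x):x\in\mathbb R^d\}+\sqrt{\gamma_k}\,S$$
are null. Let $e_1$ be the first basis vector, and let $N$ be a Borel null set containing all the sets $E_k$ and $E_k+\gamma_k\varepsilon'e_1$. Define
$$b(x):=-x+\psi(x)+\varepsilon'\mathbf 1_N(x)e_1.$$
The standing assumptions hold with $b_1=0$, $V=1+|x|^2$ and $p=\rho=1$. So $(\nu_n)$ is a.s. tight, and Lemma 6 applies.

An invariant distribution $\nu$ exists, by Theorem 1(a) applied with Gaussian noise. By Girsanov's theorem, (1) is weakly well posed, and its transition probabilities are equivalent to those of the Ornstein–Uhlenbeck process, hence to Lebesgue measure. In view of Remark 3, $\nu$ is unique and $\nu(N)=0$.

On the other hand, $X_k\in N$ whenever $U_k\in S$, whatever the value of $X_{k-1}$. Lemma 1(b), applied to $\gamma_k(\mathbf 1_S(U_{k-1})-\vartheta)$, gives $\liminf_n\nu_n(N)\ge\vartheta$ a.s.

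Fix an outcome for which this holds and $\nu_n(Af_R)\to0$ for all integers $R\ge1$. Suppose that $\nu_{n_j}\Rightarrow\nu$. Write
$$Af_R=A_0f_R+(\psi|\nabla f_R)+\varepsilon'\mathbf 1_N\partial_1f_R,\qquad A_0f:=\tfrac12\Delta f-(x|\nabla f).$$
The function $A_0f_R$ is bounded and continuous. By (4) and $\nu(N)=0$, we have $|\nu(A_0f_R)|\le\delta C_1$. Hence
$$\varepsilon'\limsup_j\nu_{n_j}(\mathbf 1_N\partial_1f_R)\le2\delta C_1.$$
Since $\mathbf 1_N\partial_1f_R\ge\mathbf 1_N-(1+C_1)\mathbf 1_{|x|\ge R}$, this yields
$$\varepsilon'\big(\vartheta-(1+C_1)\,\nu(|x|\ge R)\big)\le2\delta C_1.$$
Letting $R\to\infty$ contradicts the choice of $\delta$. □

### 6.2. The integrability exponent and the ellipticity

**Example 1.** When $d\ge2$ and $p=1$, the space $L^d$ in (C) cannot be replaced by $L^{d'}$ with $d'<d$. Take $\sigma=I_d$, $b(0)=0$ and
$$b(x)=-x-\frac d2\frac{x}{|x|^2},\qquad x\ne0.$$
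Let $b_1$ be the second term restricted to $B_1$. It belongs to $L^{d'}$ for all $d'<d$, and $b_0$ satisfies $(\mathcal L_{V,1})$. This classical drift admits no invariant distribution, so the conclusion of Theorem 3 fails.

Indeed, suppose that $\nu$ is invariant, and let $\chi\ge0$ be a cut-off function as above. For $f=\chi(x)(\varepsilon^2+|x|^2)^{1/2}$ with $\varepsilon\le1$, we have
$$Af\ge\frac d{2\varepsilon}\mathbf 1_{\{0\}}-C(1+|b|)\mathbf 1_{\operatorname{supp}\chi}.$$
Hence $\nu(\{0\})=0$. Next take $f=\varphi(|x|^2)$ with $\varphi(t)=-(R^2-t)_+^3$. For $x\neq0$ we have $Af=2|x|^2(\varphi''-\varphi')(|x|^2)$, which is negative for $|x|<R$ and zero otherwise. So $\nu(|x|<R)=0$ for all $R$, which is impossible.

**Example 2.** Pointwise positivity of $a$ cannot replace the local uniformity in Definition 1. Let $d=1$, $b(x)=-x$, $\sigma(x)=x$ for $x\ne0$ and $\sigma(0)=1$. With Gaussian noise and $X_0\ne0$, the scheme a.s. never visits 0. It therefore coincides with the scheme for $dY=-Y\,dt+Y\,dW$, whose only invariant distribution is $\delta_0$. By case (A), $\nu_n\Rightarrow\delta_0$ a.s. But $\delta_0(Af)=f''(0)/2$ for the original coefficients, so $\delta_0$ is not invariant for them.

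## 7. Application: mechanical systems with discontinuous forces

For hypoelliptic equations, Lemma 6 also allows certain discontinuities in the degenerate directions, with any white noise.

**Proposition 2.** *Let $b=b^\circ+\sigma\psi$, where $b^\circ$ and $\sigma$ are Lipschitz, and $\psi:\mathbb R^d\to\mathbb R^q$ is bounded, Borel and continuous almost everywhere. Assume $(\mathcal L_{V,p})$ with $b_0=b$, $\mathbb E|U_1|^{2p}<\infty$ and (6). Suppose that all the transition probabilities $P_1^\circ(x,\cdot)$ of the diffusion with coefficients $(b^\circ,\sigma)$ are absolutely continuous. Then, almost surely, $(\nu_n)$ is tight and its weak limits are absolutely continuous invariant distributions of (1).*

**Proof.** Tightness follows from Theorem 5. By Lemma 6 and density, almost surely $\nu_n(Af)\to0$ for all $f\in\mathcal C^2_c$. Fix such an outcome and let $\nu_{n_j}\Rightarrow\nu$.

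Along a further subsequence, the vector measures $\psi\,\nu_{n_j}$ converge weakly to $\tilde\psi\,\nu$ for some bounded Borel $\tilde\psi$. Since $b^\circ$ and $\sigma$ are continuous, $\nu$ is invariant for the coefficients $(b^\circ+\sigma\tilde\psi,\sigma)$. By Remark 3, that equation has a weak solution with law $\nu$ at times 0 and 1. Girsanov's theorem gives $\nu\ll\nu P_1^\circ$, so $\nu$ is absolutely continuous. Hence $Af$ is continuous $\nu$-a.e., and $\nu(Af)=\lim_j\nu_{n_j}(Af)=0$. □

As an illustration, consider the oscillator in $\mathbb R^q\times\mathbb R^q$
$$dQ_t=P_t\,dt,\qquad dP_t=\big(-Q_t-P_t+\psi(Q_t,P_t)\big)dt+dW_t,$$
with $\psi$ bounded and Borel. Assumption $(\mathcal L_{V,p})$ holds for every $p$ with $V=1+|Q|^2+|P|^2+(Q|P)$. For $\psi=0$ the transition laws are non-degenerate Gaussian. As in the proof of Theorem 4, there is therefore at most one invariant distribution.

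Under (6), an invariant distribution $\nu$ exists and $\nu_n\Rightarrow\nu$ a.s. in each of the following situations.

- The force $\psi$ is continuous almost everywhere, and the white noise is arbitrary (Proposition 2). This covers dry friction $\psi=-cP/|P|$, with any value at $P=0$, simulated with Bernoulli noise.
- The force $\psi$ is continuous in $Q$ and merely Borel in $P$, the noise has a density, and (7) holds. This is case (B) with $\pi(Q,P)=P$.
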